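# Wiretap Channels: Second-Order Rates That No Dispersion Describes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Schaefer, and Poor bounded the maximal secrecy rate of a discrete memoryless wiretap channel by two normal approximations, and left its second-order term open. We show that normal approximations cannot give this term for all channels. First, for every $\epsilon>0$ we construct a nondegraded channel, depending on $\epsilon$, on which codes with error probability $\epsilon$ and vanishing leakage *exceed* the secrecy capacity by $\Theta(1/\sqrt n)$. Second, we find the exact second-order term of every degraded two-state linear channel over $\mathbb F_2$, under two nondegeneracy conditions. For some of these channels the term is governed by a folded normal law and equals no mixture of normal approximations. Third, we construct pairs of degraded channels with the same law of information densities, such that one meets the known converse and the other meets the randomized form of the known achievability bound. The examples rely on the optimal auxiliary random variable not being unique.

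## I. Introduction

By the theorems of Wyner [1] and of Csiszár and Körner [2], a discrete memoryless wiretap channel (DM-WTC) $P_{YZ|X}$ has secrecy capacity
$$C_{\rm S}=\max_{P_{VX}}\big[I(V;Y)-I(V;Z)\big].$$
Let $R^*(n,\epsilon,\delta)$ be the largest rate at blocklength $n$, error probability $\epsilon$, and total variation leakage $\delta$. Without an eavesdropper, and for $\epsilon<1/2$, the largest rate is $C-\sqrt{V/n}\,Q^{-1}(\epsilon)+O(\log n/n)$ [3]. A single variance, the dispersion, describes the second-order term, and that term is never positive. This paper asks how much of this picture survives for wiretap channels.

*Prior work:* Improving on [4] and [5], Yang, Schaefer, and Poor [6, Th. 13] proved that, up to $O(\log n/n)$,
$$R^*(n,\epsilon,\delta)\ge C_{\rm S}-\sqrt{V_1/n}\,Q^{-1}(\epsilon)-\sqrt{V_2/n}\,Q^{-1}(\delta),\tag{1}$$
$$R^*(n,\epsilon,\delta)\le C_{\rm S}^{\rm u}-\sqrt{V_c/n}\,Q^{-1}(\epsilon+\delta).\tag{2}$$
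They assume unique optimizing distributions. The constants $V_1,V_2,V_c$ are variances of information densities, and $C_{\rm S}^{\rm u}=\max_{P_X}I(X;Y|Z)$ equals $C_{\rm S}$ for degraded channels. The converse builds on [7] and [8]. For semi-deterministic channels they obtained the exact expansion [6, Th. 17]
$$R^*(n,\epsilon,\delta)=C_{\rm S}-\sqrt{V_{\rm S}/n}\;Q^{-1}\!\Big(\frac{\delta}{1-\epsilon}\Big)+O\Big(\frac{\log n}n\Big).\tag{3}$$
They contrasted (3) with the term $Q^{-1}(\epsilon+\delta)$ that arises under public discussion [9], [10].

Since then, Tyagi and Watanabe [11] have proved the strong converse for general DM-WTCs, and Hayashi [12] has expanded nonmatching bounds to constant order for a class of additive channels. The bounds (1) and (2) remain the benchmark in recent work on codes [13]. Non-Gaussian second-order laws are known in other problems, including the conversion of distributions [14], coding with feedback [15], and privacy amplification under $f$-divergences [16].

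*Contributions:* We establish three limits on how far (1)–(3) can be improved or extended.

1. One cannot replace $C_{\rm S}^{\rm u}$ by $C_{\rm S}$ in (2) for all DM-WTCs, whatever variance is used. For every $\epsilon>0$ and $K>0$ there is a channel such that, for all large $n$,
$$R^*\big(n,\epsilon,2^{-\sqrt n}\big)\ge C_{\rm S}+K/\sqrt n .$$
The order of this excess is the largest possible (Theorem 7).
2. For degraded linear channels with two states, $V_c>0$, and a nontrivial eavesdropper, we determine $nR^*$ up to $O(\log n)$ (Theorem 8). The class contains a family that leads from (3) to (2) while the law of the information densities stays fixed. Its intermediate members obey no dispersion formula, even in the broad sense of Section II-C (Corollary 9).
3. Take any finitely supported integer-valued law of the information densities with $V_1,V_2,V_c>0$. Up to a shift, it belongs to one degraded channel for which (2) is exact, and to another for which the randomized form of (1) is exact (Theorem 11).

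The first two results rest on one observation. An input bit that both receivers see equally often need not add to the secrecy capacity. A code on that bit, with rate within $O(1/\sqrt n)$ of its erasure threshold, can nevertheless change the *shape* of the information density's distribution.

The channel in the first result depends on $\epsilon$, and we do not determine its exact second-order coefficient. The first two phenomena persist, at fixed $\delta$, when the optimal input distribution is unique (Proposition 10). The optimal pair $(V,X)$, however, is not unique in these examples, and we make no claim about general channels on which it is.

*Notation:* Logarithms are to base 2. The variable $G$ is standard normal, with density $\varphi$ and distribution function $\Phi=1-Q$. We write $x^+=\max\{x,0\}$ and $d_{\rm TV}$ for total variation distance. We call the legitimate receiver Bob and the eavesdropper Eve.

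## II. Definitions and Preliminaries

### A. Secrecy Codes

We use the definitions of [6]. A code consists of a message $W\in\{1,\dots,M\}$, a randomized encoder $P_{X^n|W}$, and a decoder $\hat W(Y^n)$.

- An $(n,M,\epsilon,\delta)_{\rm avg}$ code satisfies $\mathbb P[\hat W\ne W]\le\epsilon$ and $d_{\rm TV}(P_{WZ^n},Q^{\rm unif}P_{Z^n})\le\delta$, where $Q^{\rm unif}$ is uniform on the messages. The message itself need not be uniform.
- An $(n,M,\epsilon,\delta)_{\max}$ code satisfies $\mathbb P[\hat W\ne w|W=w]\le\epsilon$ and $d_{\rm TV}(P_{Z^n|W=w},Q_{Z^n})\le\delta$ for every $w$, where $Q_{Z^n}$ is Eve's output law under a uniform message.

The corresponding maximal rates satisfy $R^*_{\max}\le R^*_{\rm avg}$. Unless stated otherwise, $\epsilon,\delta>0$ are fixed and $\epsilon+\delta<1$. A channel has *second-order rate* $L(\epsilon,\delta)$ if
$$nR_i^*(n,\epsilon,\delta)=nC_{\rm S}+\sqrt n\,L(\epsilon,\delta)+O(\log n),\qquad i\in\{{\rm avg},\max\}.$$

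### B. Linear Wiretap Channels

A *linear* wiretap channel has input $X\in\mathbb F_2^m$ and outputs
$$Y=(S,\mathsf H_SX),\qquad Z=(S,\mathsf E_SX).$$
The state $S$ takes finitely many values, is i.i.d. over time, and is unknown to the transmitter. The matrices $\mathsf H_s,\mathsf E_s$ are binary. Define
$$c(s,s')=\operatorname{rank}\begin{pmatrix}\mathsf H_s\\ \mathsf E_{s'}\end{pmatrix}-\operatorname{rank}\mathsf E_{s'}.$$
Given Eve's output in state $s'$, Bob's output in state $s$ has at most $2^{c(s,s')}$ possible values.

We call the channel *degraded* if the row space of $\mathsf E_s$ lies in that of $\mathsf H_s$ for every $s$. The uniform input is then optimal, and $C_{\rm S}=\mathbb E[c(S,S)]$. Under this input the information densities of Bob and Eve are $\operatorname{rank}\mathsf H_S$ and $\operatorname{rank}\mathsf E_S$. Their variances are $V_1$ and $V_2$, and the variance of their difference is $V_c$.

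### C. Dispersion Formulas

Let $\mathcal V\subset[0,\infty)^2$ be nonempty. Define $L_{\mathcal V}(\epsilon,\delta)$ as the supremum of the $r$ for which some random $(\sigma_1,\sigma_2,T)\in\mathcal V\times[-\infty,\infty]$, independent of $G$, satisfies
$$\mathbb P[\sigma_1G<r+T]\le\epsilon,\qquad \mathbb P[\sigma_2G>T]\le\delta.\tag{4}$$
We call $L_{\mathcal V}$ a *dispersion formula*. It describes a transmitter that chooses at random among schemes with normal information densities, with $T$ measuring the randomness spent on confusing Eve.

The set $\{(\sqrt{V_1},\sqrt{V_2})\}$ gives the *randomized form* of (1), and a constant $T$ gives (1) itself. The set $\{(0,\sqrt{V_{\rm S}})\}$ gives (3), and $\{(0,\sqrt{V_c}),(\sqrt{V_c},0)\}$ gives the second-order term of (2).

If $r>0$, then for each value of $(\sigma_1,\sigma_2,T)$ one of the two events in (4) has probability at least $1/2$. Hence
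$$L_{\mathcal V}(\epsilon,\delta)\le0\quad\text{whenever }\epsilon+\delta<1/2.\tag{5}$$

Our exact results use a different function. For real $a$ and $b>\lambda\ge0$, let
$$h(y,t)=ay+bt+\lambda|y-t|,\qquad h(y,\pm\infty)=\pm\infty.$$
Define $r_{a,b,\lambda}(\epsilon,\delta)$ as the supremum of the $r$ for which some random $T\in[-\infty,\infty]$, independent of $G$, satisfies
$$\mathbb P[h(G,T)<r]\le\epsilon,\qquad \mathbb P[G<T]\le\delta.\tag{6}$$
By Carathéodory's theorem, $T$ may be taken to have at most three values.

**Lemma 1.** If $b>\lambda\ge0$ and $a+b>0$, then $-\infty<r_{a,b,\lambda}(\epsilon,\delta)\le(a+b)\Phi^{-1}(\epsilon+\delta)$. Moreover, as $\eta\downarrow0$,
$$r_{a,b,\lambda}(\epsilon+\eta,\delta+\eta)-r_{a,b,\lambda}(\epsilon-\eta,\delta-\eta)=O(\eta).$$

*Proof:* See Appendix I. ∎

## III. Bounds on the Secrecy Rate

### A. Achievability Bounds

Consider a linear channel. A *prefix* is a pair of subspaces $\mathcal K_0\subset\mathcal K_1\subset(\mathbb F_2^m)^n$. Let $\mathsf H$ and $\mathsf E$ be the block-diagonal matrices determined by $S^n$, and put
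$$\imath_Y=\dim\mathsf H\mathcal K_1-\dim\mathsf H\mathcal K_0,\qquad \imath_Z=\dim\mathsf E\mathcal K_1-\dim\mathsf E\mathcal K_0.$$
These functions of $S^n$ are the information densities of an $n$-letter auxiliary variable that is uniform on $\mathcal K_1/\mathcal K_0$. The first lemma is standard random coset coding, in the spirit of [17].

**Lemma 2.** For every prefix and all integers $k,\ell,\tau\ge0$, there is an $(n,2^k,\epsilon,\delta)_{\max}$ code with
$$\epsilon\le\mathbb P[\imath_Y<k+\ell+\tau]+2^{1-\tau},\qquad \delta\le\mathbb P[\imath_Z>\ell-\tau]+2^{1-\tau}.$$
Outside a set of state sequences whose probability obeys the second bound, Eve's output is independent of the message.

*Proof:* Let $\mathsf F_1$ and $\mathsf F_2$ have $k$ and $\ell$ columns, drawn independently and uniformly from $\mathcal K_1$. To send $w\in\mathbb F_2^k$, transmit $\mathsf F_1w+\mathsf F_2R+U$, where $R$ and $U$ are independent and uniform on $\mathbb F_2^\ell$ and $\mathcal K_0$.

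Fix $S^n$. Bob recovers $w$ if the images of all $k+\ell$ columns in $\mathsf H\mathcal K_1/\mathsf H\mathcal K_0$ are linearly independent. This fails with probability at most $2^{k+\ell-\imath_Y}$. Eve's observation is uniform on $\mathsf E\mathcal K_1$ for every $w$ if the images of the columns of $\mathsf F_2$ span $\mathsf E\mathcal K_1/\mathsf E\mathcal K_0$. This fails with probability at most $2^{\imath_Z-\ell}$.

Consider the first failure restricted to $\{\imath_Y\ge k+\ell+\tau\}$ and the second restricted to $\{\imath_Z\le\ell-\tau\}$. Averaged over the matrices, their probabilities sum to at most $2^{1-\tau}$. Fix matrices that do as well as this average. Neither failure event depends on $w$, so the bounds hold for every message. ∎

Our prefixes are built from nearly maximum-distance-separable codes, which act as ramp secret sharing schemes [18]. For a linear code $\mathcal L\subset\mathbb F_2^n$ and $\mathcal T\subset\{1,\dots,n\}$, let $\rho(\mathcal T)$ be the dimension of the projection of $\mathcal L$ onto $\mathcal T$.

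**Lemma 3.** Let $t\in\{0,\dots,n\}$, and let $\mathcal T$ contain each index independently with probability $q$. There is a code $\mathcal L_t$ of dimension at most $t$ such that, with probability at least $1-1/n$,
$$\rho(\mathcal T)\ge\min\{|\mathcal T|,t\}-\log n-1 .$$

*Proof:* Take the row space of a uniform $t\times n$ matrix. Along its shorter side, the $t\times|\mathcal T|$ submatrix has on average at most one nonzero kernel vector. A rank deficiency above $\log n+1$ produces at least $n$ such vectors. Apply Markov's inequality, and fix a matrix that does as well as the average. ∎

The next lemma extends the randomization in [6, Th. 10].

**Lemma 4.** Suppose that Bob's channel has positive capacity. From $(n,M,\epsilon_j,\delta_j)_{\max}$ codes and probabilities $\pi_j$, $j=1,2,3$, one obtains an
$$\Big(n+O(\log n),\ M,\ \textstyle\sum_j\pi_j\epsilon_j+1/n,\ \sum_j\pi_j\delta_j\Big)_{\max}$$
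code.

*Proof:* Draw $j$ from $\pi$, independently of the message. Send it to Bob with error probability at most $1/n$ in $O(\log n)$ channel uses, and then use code $j$. The leakage bound follows from the convexity of $d_{\rm TV}$. ∎

The extra channel uses affect our expansions of $nR^*$ only by $O(\log n)$.

### B. Converse Bounds

The performance of a code depends only on the two marginal channels, so the states of Bob and Eve may be coupled freely. We apply the test of [7] and [6, Th. 12] under many couplings at once. We then round by level sets, as in the duality theory of couplings [19].

**Lemma 5.** For a linear channel, let $\theta(S^n)$ and $\theta'(S^n)$ be statistics whose ranges have at most $K$ pairs $(u,u')$. Suppose that, for each pair, the laws of $S^n$ given $\theta=u$ and given $\theta'=u'$ have a coupling $(S^n,\tilde S^n)$ with
$$\sum_{i=1}^nc(S_i,\tilde S_i)\le\Gamma(u,u')\le\infty .$$
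Then, for every $(n,M,\epsilon,\delta)_{\rm avg}$ code, there are random sets $\mathcal U,\mathcal U'$, independent of $S^n$, such that
$$\mathbb P[\theta\notin\mathcal U]\le\epsilon+1/n,\qquad\mathbb P[\theta'\notin\mathcal U']\le\delta+1/n,$$
and
$$\log M\le\Gamma(u,u')+\log(Kn^2)\quad\text{for all }(u,u')\in\mathcal U\times\mathcal U'.\tag{7}$$

*Proof:* Let $\mathcal E=\{(w,z^n):P_{W|Z^n}(w|z^n)>n/M\}$. For each $z^n$, fewer than $M/n$ messages qualify. The secrecy constraint therefore gives $P_{WZ^n}[\mathcal E]\le\delta+1/n$. Define the following functions of $(W,X^n)$:
$$f(u)=\mathbb P[\hat W=W\mid W,X^n,\theta=u],\qquad e(u')=\mathbb P[(W,Z^n)\in\mathcal E\mid W,X^n,\theta'=u'].$$

Call a pair $(u,u')$ *bad* if it violates the inequality in (7). For a bad pair, draw the coupled states independently of $(W,X^n)$, and give $S^n$ to Bob and $\tilde S^n$ to Eve. Given both state sequences and Eve's output, the posterior of $W$ is still $P_{W|Z^n}$, and $\hat W$ lies in a list of at most $2^{\Gamma(u,u')}$ messages. Hence
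$$\mathbb E\big[(f(u)-e(u'))^+\big]\le\mathbb P[\hat W=W,\ (W,Z^n)\notin\mathcal E]\le2^{\Gamma(u,u')}\frac nM\le\frac1{Kn}.$$

Let $\xi$ be the sum of $(f(u)-e(u'))^+$ over all bad pairs, so that $\mathbb E[\xi]\le1/n$. With an independent $\omega$ uniform on $[0,1]$, put
$$\mathcal U=\{u:f(u)>\omega+\xi\},\qquad\mathcal U'=\{u':e(u')\le\omega\}.$$
No bad pair lies in $\mathcal U\times\mathcal U'$. Finally,
$$\mathbb P[\theta\in\mathcal U]\ge\mathbb E[f(\theta)-\xi]\ge1-\epsilon-1/n,\qquad \mathbb P[\theta'\notin\mathcal U']=\mathbb E[e(\theta')]\le\delta+1/n.\qquad∎$$

*Remark 1:* For a degraded linear channel with $V_c>0$, take $\theta=\theta'=\sum_ic(S_i,S_i)$, with $\Gamma(u,u)=u$ and $\Gamma=\infty$ off the diagonal. Since $\mathbb P[\theta\in\mathcal U\cap\mathcal U']\ge1-\epsilon-\delta-2/n$, the Berry–Esseen theorem gives (2) with no uniqueness assumption.

We also need a coarse converse for nondegraded channels. Its proof combines a conditioning step like that of [11] with a variance bound of the kind used in [20].

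**Lemma 6.** Every DM-WTC satisfies $nR^*_{\rm avg}(n,\epsilon,\delta)\le nC_{\rm S}+O(\sqrt n)$.

*Proof:* See Appendix II. ∎

## IV. Approaching the Secrecy Capacity from Above

Define a linear channel $\mathsf W_d$ whose input consists of four $d$-bit blocks, $X=(A,B,C,D)$. Let $\mathcal J$ be a uniformly random subset of $\{1,\dots,d\}$, and let $A_{\mathcal J}$ denote the corresponding bits of $A$. The state consists of $\mathcal J$ and an independently chosen row of the following table.

| Probability | Bob observes | Eve observes |
|---|---|---|
| $1/3$ | $A,\ B,\ C$ | $A,\ B$ |
| $1/3$ | $A_{\mathcal J},\ B,\ C$ | $A+C,\ B$ |
| $1/3$ | $A_{\mathcal J},\ C,\ D$ | $C$ |

**Theorem 7.** The channel $\mathsf W_d$ has $C_{\rm S}=d$. For every $\epsilon\in(0,1)$ and $K>0$, there is a $d$ such that, for all large $n$,
$$nR^*_{\max}\big(n,\epsilon,2^{-\sqrt n}\big)\ge nC_{\rm S}+K\sqrt n.\tag{8}$$
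For this channel and every fixed $\delta\in(0,1-\epsilon)$, both $R^*_{\max}-C_{\rm S}$ and $R^*_{\rm avg}-C_{\rm S}$ are eventually positive and of exact order $1/\sqrt n$.

*Proof:* We first compute the capacity. Let $\phi(P_X)=H(Y|S)-H(Z|S)$. With expectations over $\mathcal J$,
$$3\phi=H(A,B,C)+\mathbb E H(A_{\mathcal J},B,C)+\mathbb E H(A_{\mathcal J},C,D)-H(A,B)-H(A+C,B)-H(C).$$
Submodularity gives $H(A,B)+H(A+C,B)\ge H(A,B,C)+H(B)$. Therefore
$$3\phi\le\mathbb E H(A_{\mathcal J},C|B)+\mathbb E H(A_{\mathcal J},D|C)\le3d,$$
with equality for the uniform input.

In the other direction, $\mathcal J$ and its complement have the same law, and
$$H(A_{\mathcal J},B,C)+H(A_{\mathcal J^c},C,D)\ge H(A,B,C)+H(C).$$
Both $H(A,B)$ and $H(A+C,B)$ are at most $H(A,B,C)$, so $\phi\ge0$ for every input law. It follows that
$$I(V;Y)-I(V;Z)=\phi(P_X)-\mathbb E\big[\phi(P_{X|V})\big]\le d.$$
Equality holds when $V=X$ is uniform. Thus $C_{\rm S}=d$.

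We next choose the prefix. A *column* is the sequence of $n$ values taken by one input bit. Let $\mathcal L_t$ be the code of Lemma 3 with $q=2/3$, and put $\nu(\mathcal T)=|\mathcal T|-\rho(\mathcal T)$. Note that $\nu(\mathcal T)\ge(|\mathcal T|-t)^+$ always.

- $\mathcal K_1$ consists of the inputs in which every column of $B$ lies in $\mathcal L_t$.
- $\mathcal K_0$ consists of the inputs in which every column of $A$ lies in $\mathcal L_t$ and $B,C,D$ vanish.

Let $\mathcal T_0$ be the set of times at which one of the first two rows occurs. Counting the contributions of $A$ (or $A+C$), $B$, and $C$ gives
$$\dim\mathsf E\mathcal K_1=d|\mathcal T_0|+d\rho(\mathcal T_0)+d(n-|\mathcal T_0|),\qquad\dim\mathsf E\mathcal K_0=d\rho(\mathcal T_0).$$
Hence, for every state sequence,
$$\imath_Z=dn.\tag{9}$$

For $1\le j\le d$, let $\mathcal T_j$ be the set of times at which Bob sees bit $j$ of $A$. Counting $A$, $B$, $C$, and $D$ gives
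$$\dim\mathsf H\mathcal K_1=\sum_{j=1}^d|\mathcal T_j|+d\rho(\mathcal T_0)+dn+d(n-|\mathcal T_0|),\qquad\dim\mathsf H\mathcal K_0=\sum_{j=1}^d\rho(\mathcal T_j).$$
Hence
$$\imath_Y=2dn+\sum_{j=1}^d\nu(\mathcal T_j)-d\,\nu(\mathcal T_0).\tag{10}$$

A given time belongs to any one of $\mathcal T_0,\dots,\mathcal T_d$ with probability $2/3$, and to any two of them with probability $1/2$. Put $\sigma=\sqrt2/3$. By the central limit theorem, the variables $(|\mathcal T_j|-2n/3)/(\sigma\sqrt n)$ converge jointly to standard normal variables with pairwise correlation $1/4$. We may write the limits as
$$\Xi_j=\tfrac12G+\tfrac{\sqrt3}2G_j,\qquad 0\le j\le d,$$
with $G,G_0,\dots,G_d$ independent and standard normal.

Choose $u$ with $Q(u)<\epsilon/3$. Since $\max_{1\le j\le d}\Xi_j\to\infty$ in probability as $d\to\infty$, we can then fix $d$ with
$$\mathbb P\Big[\max_{1\le j\le d}\Xi_j\le u+\frac{K+3}\sigma\Big]<\frac\epsilon3 .$$
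Set $t=\lceil2n/3+u\sigma\sqrt n\rceil$. With probability at least $1-2\epsilon/3-o(1)$, we have both $\nu(\mathcal T_0)\le\log n+1$ and $\max_{j\ge1}|\mathcal T_j|\ge t+(K+3)\sqrt n$. On this event, (10) gives
$$\imath_Y\ge2dn+(K+3)\sqrt n-d(\log n+1).$$

Apply Lemma 2 with $\tau=\lceil\sqrt n\rceil+1$, $\ell=dn+\tau$, and $k=dn+\lceil K\sqrt n\rceil$. Since $k+\ell+\tau\le2dn+(K+2)\sqrt n+5$, the error probability is below $\epsilon$ for large $n$. By (9), the leakage is at most $2^{1-\tau}\le2^{-\sqrt n}$. This proves (8). The last assertion follows from (8) and Lemma 6. ∎

The theorem has the following consequences.

- Take $\epsilon+\delta<1/2$. Then (2) with $C_{\rm S}$ in place of $C_{\rm S}^{\rm u}$ fails for every $V_c\ge0$. By (5), every other dispersion formula also fails as an upper bound.
- The excess does not come from measuring secrecy in total variation. By the last statement of Lemma 2, the codes satisfy $I(W;Z^n)\le k2^{-\sqrt n}\to0$ for every message distribution.
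- The result is consistent with Fano's inequality. The sets $\mathcal T_j$ are identically distributed, so $\mathbb E[\imath_Y-\imath_Z]=nC_{\rm S}$. In (10), however, the $d$ gains occur on different events, while the $d$ losses occur together on one rare event. Thus $\imath_Y$ exceeds its mean with probability close to one.

## V. Degraded Linear Wiretap Channels

### A. Second-Order Secrecy Rate for Two States

Let $S\in\{0,1\}$, with $\mathbb P[S=1]=p\in(0,1)$ and $v=p(1-p)$. There are unique numbers $c_0,a,b,\lambda$ such that
$$c(s,s')=c_0+as+bs'+\lambda|s-s'|,\qquad s,s'\in\{0,1\}.\tag{11}$$
For a degraded channel, $C_{\rm S}=c_0+(a+b)p$ and $V_c=(a+b)^2v$. The proof below shows that $\lambda\ge0$. If $V_c>0$, we label the states so that $a+b>0$.

**Theorem 8.** Consider a degraded two-state linear channel with $V_c>0$ and with $\mathsf E_0,\mathsf E_1$ not both zero. Its second-order rate is
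$$L(\epsilon,\delta)=\begin{cases}\sqrt v\;r_{a,b,\lambda}(\epsilon,\delta),&b>\lambda,\\[2pt] \sqrt v\;r_{b,a,\lambda}(\delta,\epsilon),&a>\lambda,\\[2pt] -\sqrt{V_c}\,Q^{-1}(\epsilon+\delta),&\max\{a,b\}\le\lambda.\end{cases}$$
When both of the first two conditions hold, the two expressions agree.

*Proof:* See Appendix III. ∎

### B. A Folded Normal Law

Fix integers $b\ge1$ and $0\le\lambda\le b$. The input consists of blocks $A_0,A_1\in\mathbb F_2^\lambda$, $C\in\mathbb F_2^b$, and $P\in\mathbb F_2^{b-\lambda}$. Both receivers observe $A_S$ and $P$. Bob always observes $C$, while Eve observes $C$ only if $S=0$.

For every $\lambda$, the information densities are $2b$ and $2b-bS$. In particular, $C_{\rm S}$, $V_1$, $V_2$, and $V_c$ do not depend on $\lambda$. On the other hand, $c(s,s')=bs'+\lambda|s-s'|$.

**Corollary 9.** Let $\alpha=\lambda/b$. The second-order rate of this channel is $\sqrt{V_c}\,L_\alpha(\epsilon,\delta)$, where
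$$L_0=-Q^{-1}\Big(\frac\delta{1-\epsilon}\Big),\qquad L_1=-Q^{-1}(\epsilon+\delta),$$
and, for $0<\alpha<1$,
$$L_\alpha=\sup\Big\{r:\ \mathbb P\big[T+\alpha|G-T|<r\big]\le\epsilon,\ \ \mathbb P[G<T]\le\delta\ \text{ for some }T\text{ independent of }G\Big\}.\tag{12}$$
For $0<\alpha<1$, the function $L_\alpha$ is not a dispersion formula.

*Proof:* The formulas follow from Theorem 8 with $a=0$. For $\alpha=0$, the best $T$ equals $-\infty$ with probability $\epsilon$ and $r$ otherwise. The last claim is proved in Appendix IV. ∎

The two tradeoffs contrasted in [6] are therefore the ends of one family, and the second is attained with no public discussion. In between, for a given finite $T$, Bob fails only when the state count falls in a bounded interval around Eve's threshold. He decodes on both sides of that interval.

In the examples so far, the capacity-achieving input is not unique. This can be avoided.

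**Proposition 10.** Each of the following holds for some linear channel whose only capacity-achieving input distribution is uniform.

1. Given $\epsilon$, $\delta$, and $K>0$, one has $nR^*_{\max}(n,\epsilon,\delta)\ge nC_{\rm S}+K\sqrt n$ for all large $n$.
2. The channel is degraded, $V_c>0$, and the second-order rate is $\sqrt{V_c}\,L_{1/2}$.

*Proof:* See Appendix V. ∎

### C. Sharpness of the Known Bounds

Let $(I,J)$ be a finitely supported pair of integer random variables. Assume that $V_1=\operatorname{Var}I$, $V_2=\operatorname{Var}J$, and $V_c=\operatorname{Var}(I-J)$ are positive.

**Theorem 11.** There are two degraded linear channels on which the uniform input gives the same law of information densities, namely a translate of the law of $(I,J)$, and whose second-order rates are
$$-\sqrt{V_c}\,Q^{-1}(\epsilon+\delta)\qquad\text{and}\qquad r_{\sqrt{V_1},\sqrt{V_2},0}(\epsilon,\delta).$$

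The first rate is that of (2), and the second is the randomized form of (1). So, for these laws, no second-order bound that holds for all degraded channels and depends only on this law can improve on either one.

*Proof:* Shift $I$ and $J$ so that $0\le\min J$ and $\max J\le\min I$, and let $m=\max I$. In both channels the state is $(I,J)$, and the input contains a block $C\in\mathbb F_2^m$. Bob sees its first $I$ bits, and Eve its first $J$ bits.

The first channel has four further $m$-bit blocks $P_1,\dots,P_4$. Both receivers see their first $I$, $m-I$, $J$, and $m-J$ bits, respectively. The second channel instead has $2m$ further bits that both receivers always see. In each case the information densities are $(I+2m,J+2m)$.

For the first channel, let $\Sigma=\sum_i(I_i-J_i)$ and take $\mathcal K_0=\{0\}$. If $\mathcal K_1$ consists of all inputs supported on $C$ and $P_4$, then $(\imath_Y,\imath_Z)=(nm+\Sigma,\,nm)$. With $C$ and $P_2$ instead, $(\imath_Y,\imath_Z)=(nm,\,nm-\Sigma)$. For $k=nC_{\rm S}+O(\sqrt n)$ and $\tau=\lceil\log n\rceil$, Lemma 2 gives codes with error and leakage $(\pi,0)$ and $(0,\pi)$, up to $O(1/n)$, where $\pi=\mathbb P[\Sigma<k+2\tau]$. Mix them by Lemma 4 with weights $\epsilon/(\epsilon+\delta)$ and $\delta/(\epsilon+\delta)$. The Berry–Esseen theorem gives achievability, and Remark 1 gives the converse.

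For the second channel, $c((i,j),(i',j'))=i-j'$. Apply Lemma 5 with $\theta=\sum_iI_i$, $\theta'=\sum_iJ_i$, and $\Gamma(u,u')=u-u'$. Put
$$T=\frac{n\mathbb E[J]-\max\mathcal U'}{\sqrt{nV_2}},$$
with $T=+\infty$ if $\mathcal U'$ is empty. By the Berry–Esseen theorem, (6) holds up to $O(1/\sqrt n)$, with $(a,b,\lambda)=(\sqrt{V_1},\sqrt{V_2},0)$ and $r=(\log M-nC_{\rm S}-O(\log n))/\sqrt n$. Lemma 1 completes the converse.

For achievability, use the block $C$ alone, so that $(\imath_Y,\imath_Z)=(\theta,\theta')$. For each value $x$ of $T$, apply Lemma 2 with $\ell=\lfloor n\mathbb E[J]-x\sqrt{nV_2}\rfloor+\tau$. Then mix the codes exactly as in Appendix III-C, which also treats large $|x|$. ∎

## VI. Conclusion

The second-order secrecy rate of a general DM-WTC is not given by a normal approximation, nor by any mixture of them. For degraded channels it can follow a folded normal law, and the information densities at an optimal input do not determine it. For nondegraded channels it can be positive at an arbitrarily small error probability, even with vanishing leakage.

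We leave two questions open: the exact second-order rate of $\mathsf W_d$, and whether a single DM-WTC can have a positive second-order term for all $\epsilon,\delta>0$.

## Appendix I: Proof of Lemma 1

The choice $T=\Phi^{-1}(\delta)$ gives a finite lower bound. The function $h$ increases in its second argument, so $h(G,T)\le(a+b)G$ on $\{G\ge T\}$. Thus (6) implies $\mathbb P[(a+b)G<r]\le\epsilon+\delta$, which is the upper bound.

Now let $(r,T)$ be feasible for $(\epsilon+\eta,\delta+\eta)$, with $r\ge r_{a,b,\lambda}(\epsilon,\delta)-1$. As $t\to+\infty$ we have $\Phi(t)\to1$. As $t\to-\infty$ we have $\mathbb P[h(G,t)<r]\to1$, uniformly in such $r$. Since $\epsilon+\delta<1$, there are constants $t_0,\pi_0>0$, independent of small $\eta$, with $\mathbb P[|T|\le t_0]\ge\pi_0$. Put $\beta=\pi_0\varphi(t_0+1)/2$.

For $x\in(0,1]$, replace $(r,T)$ by $(r-(b+\lambda)x,\ T-x)$. The first probability in (6) does not increase, and the second decreases by at least $2\beta x$. Next, reset $T$ to $+\infty$ with probability $\beta x$. The two probabilities are then at most
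$$(1-\beta x)(\epsilon+\eta)\qquad\text{and}\qquad\delta+\eta-\beta x.$$
For $x=2\eta/(\beta\epsilon)$, these are at most $\epsilon-\eta$ and $\delta-\eta$, while $r$ has decreased by $O(\eta)$.

## Appendix II: Proof of Lemma 6

Let $\gamma=4/(1-\epsilon-\delta)$ and
$$\Delta=\log P_{W|Y^n}(W|Y^n)-\log P_{W|Z^n}(W|Z^n).$$
As in Lemma 5, $\mathbb P[P_{W|Z^n}(W|Z^n)>\gamma/M]\le\delta+1/\gamma$. Also, $\mathbb P[\hat W=W,\ P_{W|Y^n}(W|Y^n)<1/\gamma]\le1/\gamma$. Therefore
$$\mathbb P[\Delta\ge\log M-2\log\gamma]\ge1-\epsilon-\delta-2/\gamma=2/\gamma .$$

Define $\Delta_i$ like $\Delta$, but with the $i$th outputs deleted. By Bayes' rule, $\Delta-\Delta_i$ is a signed sum of four conditional log-probabilities of $Y_i$ or $Z_i$. Each has a second moment bounded in terms of the alphabet sizes.

Given $(W,X^n)$, the pairs $(Y_i,Z_i)$ are independent. The Efron–Stein inequality [21, Th. 3.1] bounds the variance of a function of independent variables by $\sum_i\mathbb E(\Delta-\Delta_i)^2$, whenever $\Delta_i$ does not depend on the $i$th variable. With $\bar\Delta=\mathbb E[\Delta|W,X^n]$, it gives $\mathbb E(\Delta-\bar\Delta)^2\le K_1n$ for a constant $K_1$. By Chebyshev's inequality, the event
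$$\bar\Delta\ge\log M-2\log\gamma-\sqrt{\gamma K_1n}$$
has probability at least $1/\gamma$.

Condition on this event, and mark the new law with a tilde. The event depends only on $(W,X^n)$, so the channel is unchanged. Moreover,
$$D(\tilde P_{W|Z^n}\|P_{W|Z^n}|\tilde P_{Z^n})\le D(\tilde P_{WZ^n}\|P_{WZ^n})\le\log\gamma,$$
and the corresponding divergence for $Y^n$ is nonnegative. Hence
$$\tilde{\mathbb E}[\bar\Delta]=\tilde{\mathbb E}[\Delta]\le\tilde H(W|Z^n)-\tilde H(W|Y^n)+\log\gamma\le nC_{\rm S}+\log\gamma .$$
The last step is the inequality $I(W;Y^n)-I(W;Z^n)\le nC_{\rm S}$ from [2], which holds for every law of $(W,X^n)$. Thus $\log M\le nC_{\rm S}+\sqrt{\gamma K_1n}+3\log\gamma$.

## Appendix III: Proof of Theorem 8

Let $N=\sum_iS_i$, and write $\bar u=(u-np)/\sqrt{nv}$. In all three cases, put $h(y,t)=ay+bt+\lambda|y-t|$ for finite arguments. Then
$$nc_0+h(u,u')=nC_{\rm S}+\sqrt{nv}\,h(\bar u,\bar u').\tag{13}$$

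### A. Converse

Apply Lemma 5 with $\theta=\theta'=N$. Given $(u,u')$, order the $n$ times uniformly at random. Give Bob state 1 at the first $u$ times and Eve state 1 at the first $u'$ times. The states differ at $|u-u'|$ times, so by (11) we may take $\Gamma=nc_0+h$.

Suppose $b>\lambda$, and let $t=\min\mathcal U'$, with $t=+\infty$ if $\mathcal U'$ is empty. Then $t$ is independent of $N$, and
$$\mathbb P[nc_0+h(N,t)<\log M-O(\log n)]\le\epsilon+\tfrac1n,\qquad\mathbb P[N<t]\le\delta+\tfrac1n.$$
Given $t$, both events are intervals in $N$, because $h(\cdot,t)$ is convex. The Berry–Esseen theorem and (13) show that $T=\bar t$ satisfies (6) up to $\eta=O(1/\sqrt n)$. Hence
$$\log M\le nC_{\rm S}+\sqrt{nv}\;r_{a,b,\lambda}(\epsilon+\eta,\delta+\eta)+O(\log n),$$
and Lemma 1 absorbs $\eta$ into the remainder. If $a>\lambda$, argue in the same way with $t=\min\mathcal U$. The third case is Remark 1.

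### B. The Component Codes

Any two chains of subspaces of a finite-dimensional space have a common adapted basis. Apply this fact to the row spaces of $(\mathsf E_0,\mathsf H_0)$ and of $(\mathsf E_1,\mathsf H_1)$. After a change of basis, each receiver observes a subset of the input bits in each state.

For one bit, let $\chi(s)\ge\chi'(s)$ indicate whether Bob and Eve see it in state $s$. Its contribution to $c(s,s')$ is $\chi(s)(1-\chi'(s'))$. Call the bit *ordinary* if $\chi\equiv1$ or $\chi'\equiv0$. The contribution is then $\chi(s)-\chi'(s')$.

Every other bit is seen by both receivers in one state and by neither in the other. Call such a bit *shared*, and let $m_s$ be the number of shared bits seen in state $s$. Together they contribute $m_1(s-s')^++m_0(s'-s)^+$. Let $e_s$ be the number of ordinary bits that Eve sees in state $s$. Comparison with (11) gives
$$\lambda=\frac{m_0+m_1}2,\qquad b=e_0-e_1-\kappa,\qquad\text{where }\kappa=\frac{m_1-m_0}2.$$

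We choose the prefix column by column, using $(\{0\},\mathbb F_2^n)$ on every ordinary column. By Lemma 3, a shared column that is seen $u$ times contributes as follows to both $\imath_Y$ and $\imath_Z$, up to $O(\log n)$ and except with probability $1/n$.

| Subspaces | Contribution |
|---|---|
| $(\{0\},\{0\})$ | $0$ |
| $(\{0\},\mathbb F_2^n)$ | $u$ |
| $(\mathcal L_t,\mathbb F_2^n)$ | $(u-t)^+$ |
| $(\{0\},\mathcal L_t)$ | $\min\{u,t\}$ |

We use threshold $t$ for the columns seen in state 1, and $n-t$ for those seen in state 0. Write the total contribution of the shared columns as $\kappa N+g(N)$ plus a constant. Then, to the same accuracy and for some number $K_n$,
$$\imath_Y=K_n+nc_0+aN+g(N),\qquad\imath_Z=K_n-bN+g(N).\tag{14}$$
Using the third row on all shared columns gives $g(N)=\lambda|N-t|$. Using the fourth gives $g(N)=-\lambda|N-t|$. Combining the first two gives $g(N)=\zeta N$ for any $\zeta$ with $|\zeta|\le\lambda$ and $\kappa+\zeta\in\mathbb Z$.

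Below, $\tau=\lceil\log n\rceil$, $k=nC_{\rm S}+O(\sqrt n)$, and $t=np+O(\sqrt n\log n)$. We list the pairs (error, leakage) given by Lemma 2, up to $O(1/n)$ and uniformly in $t$.

If $b>\lambda$, take $g(N)=\lambda|N-t|$. Then $\imath_Z\le K_n-bt+O(\log n)$ on $\{N\ge t\}$. A suitable $\ell=K_n-bt+O(\log n)$ gives
$$\Big(\mathbb P[nc_0+h(N,t)<k+O(\log n)],\ \ \mathbb P[N<t]\Big).\tag{15}$$

If $a>\lambda$, take $g(N)=-\lambda|N-t|$. Then $\imath_Y\ge K_n+nc_0+at-O(\log n)$ on $\{N\ge t\}$. A suitable $\ell=K_n+nc_0+at-k-O(\log n)$ gives
$$\Big(\mathbb P[N<t],\ \ \mathbb P[nc_0+h(t,N)<k+O(\log n)]\Big).\tag{16}$$
Here $\ell\ge0$ for large $n$. Indeed, $\ell$ differs by $O(\sqrt n\log n)$ from the value of $\imath_Z$ in (14) at $N=t$, and that value has order $n$ because Eve sees some bit.

If $\max\{a,b\}\le\lambda$, then $|a|,|b|\le\lambda$, since $a+b>0$. Both $\kappa+b=e_0-e_1$ and $\kappa-a=(\kappa+b)-(a+b)$ are integers. So we may take $g(N)=bN$, which makes $\imath_Z$ constant, or $g(N)=-aN$, which makes $\imath_Y$ constant. These choices give
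$$(\pi,0)\quad\text{and}\quad(0,\pi),\qquad\pi=\mathbb P[nc_0+(a+b)N<k+2\tau].\tag{17}$$
For the second choice, $\imath_Z$ is a sum of nonconstant nonnegative i.i.d. terms. Its mean has order $n$, so again $\ell\ge0$.

Two trivial codes are also available. Sending a constant gives $(1,0)$. The prefix $(\{0\},(\mathbb F_2^m)^n)$ with $\ell=0$ gives $(0,1)$, because $\mathbb E[\operatorname{rank}\mathsf H_S]>C_{\rm S}$.

### C. Mixing the Codes

Suppose $b>\lambda$. Let $K_0$ be a large constant, and set
$$\eta=\frac{K_0}{\sqrt n},\qquad r=r_{a,b,\lambda}(\epsilon-\eta,\delta-\eta)-\frac1n,\qquad k=\big\lfloor nC_{\rm S}+r\sqrt{nv}-K_0\log n\big\rfloor.$$
Choose a $T$ with at most three values that satisfies (6) for $r$ and $(\epsilon-\eta,\delta-\eta)$.

For each value $x$ of $T$ with $|x|\le\log n$, use (15) with $t=\lceil np+x\sqrt{nv}\rceil$. By (13) and the Berry–Esseen theorem, its error and leakage exceed $\mathbb P[h(G,x)<r]$ and $\Phi(x)$ by at most $O(1/\sqrt n)$. The implied constant does not depend on $K_0$, once $K_0$ is large. If $|x|>\log n$, one of these two Gaussian probabilities is $1-O(1/n)$, and we use the corresponding trivial code.

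Mixing by Lemma 4 yields error at most $\epsilon$ and leakage at most $\delta$. By Lemma 1,
$$k=nC_{\rm S}+\sqrt{nv}\,r_{a,b,\lambda}(\epsilon,\delta)-O(\log n).$$

If $a>\lambda$, use (16) in the same way. In the third case, mix the two codes in (17) with weights $\epsilon/(\epsilon+\delta)$ and $\delta/(\epsilon+\delta)$, and apply the Berry–Esseen theorem.

## Appendix IV: Proof That $L_\alpha$ Is Not a Dispersion Formula

Let $0<\alpha<1$, and suppose that $L_\alpha=L_{\mathcal V}$. We first show that every $(\sigma_1,\sigma_2)\in\mathcal V$ satisfies
$$\sigma_1+\sigma_2\ge1,\qquad\sigma_2\ge1-\alpha.\tag{18}$$
Taking $T=\sigma_2x'$ in (4) gives $-\sigma_1x-\sigma_2x'\le L_\alpha(Q(x),Q(x'))$ for $x,x'>0$. Let $x=x'\to\infty$ and use $L_\alpha\le\Phi^{-1}(\epsilon+\delta)$ from Lemma 1. This gives the first inequality.

For the second, fix $Q(x)=1/4$ and let $x'\to\infty$. Every $T$ that is feasible in (12) has $\mathbb P[T>1-x']\le Q(x')/Q(x'-1)\to0$. On the event $\{T\le1-x',\ |G|\le1\}$, whose probability eventually exceeds $1/4$,
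$$T+\alpha|G-T|\le(1-\alpha)(1-x')+\alpha.$$
So $L_\alpha(1/4,Q(x'))\le1-(1-\alpha)x'$ for large $x'$, and (18) follows.

Now fix $\mu>2/\alpha$, and fix $r<0$ with $\mu\Phi(r)<1/2$. For $u\le r$, define
$$F_0(u)=\Phi\Big(u+\frac{r-u}\alpha\Big)+\mu\Phi(u),\qquad F(u)=F_0(u)-\Phi\Big(u-\frac{r-u}\alpha\Big),$$
and let $F^*=\min\{\mu\Phi(r),\ \inf_{u\le r}F_0(u)\}$.

We claim that (4), at this $r$, forces $\epsilon+\mu\delta\ge F^*$. By linearity it suffices to treat a constant $(\sigma_1,\sigma_2,T)$, with $\epsilon$ and $\delta$ equal to the two probabilities. We may assume that both are below $1/2$. Then $0<T\le-r$, and $\delta=Q(x')$ with $x'=T/\sigma_2$.

If $x'\le-r$, then $\delta\ge\Phi(r)$ and the claim holds. By (18), this covers $\sigma_1=0$. Otherwise, write $\epsilon=Q(x)$, so that $-r=\sigma_1x+\sigma_2x'$. Since $x'>-r$, (18) forces $x<x'$, and then $-r\ge\alpha x+(1-\alpha)x'$. With $u=-x'$ this reads $-x\ge u+(r-u)/\alpha$. Hence $\epsilon+\mu\delta\ge F_0(u)$, and the claim is proved.

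On the other hand, the constant $T=u$ in (12) gives $\epsilon+\mu\delta=F(u)$. There is a $u<r$ with $F(u)<F^*$:

- If $\inf F_0<\mu\Phi(r)$, the infimum is attained at some finite $u<r$, because $F_0(-\infty)=1$ and $F_0(r)>\mu\Phi(r)$. At that point $F(u)<F_0(u)$.
- Otherwise, take $u$ slightly below $r$. This works because $F(r)=\mu\Phi(r)$ and $F'(r)=(\mu-2/\alpha)\varphi(r)>0$.

Keep this $u$ and raise $r$ slightly. By continuity, we obtain $\epsilon,\delta>0$ with $\epsilon+\mu\delta<F^*$ and $L_\alpha(\epsilon,\delta)>r$. The claim gives $L_{\mathcal V}(\epsilon,\delta)\le r$, a contradiction.

## Appendix V: Proof of Proposition 10

### A. Proof of Part 1

Delete $B$ and $D$ from $\mathsf W_d$, and let Eve observe nothing in the third row. Then
$$3\phi=H(A,C)+2\,\mathbb E H(A_{\mathcal J},C)-H(A)-H(A+C).$$
Since $H(A,C)\le H(A)+H(A+C)$, we have $3\phi\le2\,\mathbb EH(A_{\mathcal J},C)\le3d$. Equality holds only for the uniform input, because $\mathcal J$ is the full set with positive probability. Since $2\,\mathbb EH(A_{\mathcal J},C)\ge H(A,C)$, we also have $\phi\ge0$. Thus $C_{\rm S}=d$, and the optimal input is unique.

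Let $\mathcal K_1$ be the whole input space, and keep $\mathcal K_0$ as in Theorem 7. Then
$$\imath_Z=d\,\nu(\mathcal T_0),\qquad\imath_Y=dn+\sum_{j=1}^d\nu(\mathcal T_j).$$
Choose $u$ with $Q(u)<\delta$, and then choose $d$, $t$, $\tau$, and $k$ as in that proof. Lemma 2 with $\ell=\lceil d(\log n+1)\rceil+\tau$ gives the result.

### B. Proof of Part 2

Let $X=(A,C)\in\mathbb F_2^2\times\mathbb F_2^4$. The state consists of $S\sim{\rm Bernoulli}(p)$ and an independent, uniformly random $3\times4$ matrix $\mathsf P$ of full rank. Let $\mathsf P'$ consist of the first two rows of $\mathsf P$.

- If $S=0$, Bob sees $C$ and Eve sees $\mathsf PC$.
- If $S=1$, Bob sees $(A,\mathsf PC)$ and Eve sees $A+\mathsf P'C$.

The channel is degraded. An optimal input makes Bob's observation uniform given Eve's in every state. Consequently, every linear form that Bob can compute and Eve cannot, in some state, is unbiased.

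Every nonzero form $\langle x,A\rangle+\langle y,C\rangle$ has this property in some state with $S=1$. If $y=0$, any $\mathsf P$ works. If $y\ne0$, take $y$ as the third row of $\mathsf P$. Hence the optimal input is uniform.

When the two receivers share the same $\mathsf P$, the cost is $c(s,s')=1+2s'+|s-s'|$. So Appendix III-A applies with $(c_0,a,b,\lambda)=(1,0,2,1)$, and $V_c=4v$.

For achievability, let $\mathcal K_1$ be the whole space. Let $\mathcal K_0$ consist of the inputs with $C=0$ and both columns of $A$ in $\mathcal L_t$. Up to $O(\log n)$, and except with probability $1/n$,
$$\imath_Y=4n+N-2\min\{N,t\}=4n-t+|N-t|,$$
$$\imath_Z=3n-N-2\min\{N,t\}=3n-t-2N+|N-t|.$$
This is (14) with $K_n=3n-t$ and $g(N)=|N-t|$. The rest of Appendix III applies unchanged and gives the second-order rate $\sqrt v\,r_{0,2,1}=\sqrt{V_c}\,L_{1/2}$.

## References

[1] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, no. 8, 1975.

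[2] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, no. 3, 1978.

[3] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, no. 5, 2010.

[4] V. Y. F. Tan, "Achievable second-order coding rates for the wiretap channel," in *Proc. IEEE Int. Conf. Commun. Syst.*, 2012.

[5] M. H. Yassaee, M. R. Aref, and A. Gohari, "Non-asymptotic output statistics of random binning and its applications," in *Proc. IEEE ISIT*, 2013.

[6] W. Yang, R. F. Schaefer, and H. V. Poor, "Wiretap channels: Nonasymptotic fundamental limits," *IEEE Trans. Inf. Theory*, vol. 65, no. 7, 2019. Theorem numbers refer to arXiv:1706.03866.

[7] H. Tyagi and S. Watanabe, "Converses for secret key agreement and secure computing," *IEEE Trans. Inf. Theory*, vol. 61, no. 9, 2015.

[8] M. Hayashi, H. Tyagi, and S. Watanabe, "Strong converse for a degraded wiretap channel via active hypothesis testing," in *Proc. Allerton Conf.*, 2014.

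[9] M. Hayashi, H. Tyagi, and S. Watanabe, "Secret key agreement: General capacity and second-order asymptotics," *IEEE Trans. Inf. Theory*, vol. 62, no. 7, 2016.

[10] M. Tahmasbi and M. R. Bloch, "Second order asymptotics for degraded wiretap channels: How good are existing codes?" in *Proc. Allerton Conf.*, 2016.

[11] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," arXiv:1805.04625, 2018.

[12] M. Hayashi, "Semi-finite length analysis for information theoretic tasks," arXiv:1811.00262, 2018.

[13] L. Luzzi and V. Bioglio, "Finite-blocklength performance of polar wiretap codes under a total variation secrecy constraint," arXiv:2603.28109, 2026.

[14] W. Kumagai and M. Hayashi, "Second-order asymptotics of conversions of distributions and entangled states based on Rayleigh-normal probability distributions," *IEEE Trans. Inf. Theory*, vol. 63, no. 3, 2017.

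[15] A. B. Wagner, N. V. Shende, and Y. Altuğ, "A new method for employing feedback to improve coding performance," *IEEE Trans. Inf. Theory*, vol. 66, no. 11, 2020.

[16] M. Berta, H.-C. Cheng, and M. Tomamichel, "Second-order expansion of privacy amplification under f-divergence criteria," arXiv:2609.11794, 2026.

[17] L. H. Ozarow and A. D. Wyner, "Wire-tap channel II," *AT&T Bell Lab. Tech. J.*, vol. 63, no. 10, 1984.

[18] G. R. Blakley and C. Meadows, "Security of ramp schemes," in *Proc. CRYPTO*, 1984.

[19] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.*, vol. 36, no. 2, 1965.

[20] Y. Polyanskiy and S. Verdú, "Empirical distribution of good channel codes with nonvanishing error probability," *IEEE Trans. Inf. Theory*, vol. 60, no. 1, 2014.

[21] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford Univ. Press, 2013.
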